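# Integrating sparse causal structures with overlapping variables with polynomial delay

Claude

*Autonomous unpublished manuscript*

## Abstract

When several datasets record different but overlapping variables, many causal structures may agree with all of them. The ION algorithm lists these structures. It is sound and complete, but neither it nor its successors has a polynomial time guarantee. We give an algorithm, PON, that lists exactly those structures in ION's output that can be generated by a DAG of treewidth at most w, with any number of hidden variables. For fixed w, and n input graphs of degree at most d whose union is a connected graph on p variables, the time between outputs is (2^d p)^{O(n)}. This is polynomial for a fixed number of datasets of logarithmic degree, however little they overlap. We also give polynomial algorithms for causal queries and exact model averaging. Under the Exponential Time Hypothesis, the dependence on n and the dependence on d are each optimal up to constants in the exponent. The problem is NP-hard if any one of the bounds on n, d and w is dropped.

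## 1 Introduction

Evidence about a causal system often comes from separate studies. Two hospitals may record a few of the same measurements, or successive rounds of a survey may share only their core questions. Each study yields a causal graph over its own variables, and one would like to know which joint structures could have produced these graphs.

Formally, we are given partial ancestral graphs (PAGs) G₁, …, Gₙ over variable sets V₁, …, Vₙ. Their union V has p ≥ 2 elements. Let **Output** be the set of PAGs over V that agree with every G_i on all separations and connections within V_i. The soundness and completeness theorem of Tillman, Danks and Glymour [1] states that their ION algorithm returns **Output**. Its worst-case running time is superexponential. They leave open which large inputs are tractable, and how to find the causal relations shared by all or most of the output.

Later methods work directly from the data [2], use SAT or answer set solvers [3][4][5][6], or add background knowledge or federated testing [7][8]. We know of no polynomial bound for any of them on sparse inputs. Such bounds are known for learning from a single dataset [9], and for certain kinds of background knowledge about a single PAG [10]. In those problems the data determine the skeleton. Here there may be Θ(p²) pairs that are never measured together. Even two chains that share only their endpoints can be interleaved in exponentially many ways, so the appropriate measure of cost is the *delay* between outputs.

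We strengthen the theorem of [1] with such a guarantee. Let d be the largest degree in any G_i, and let c be the number of connected components of the union U of their skeletons. Let **Output**_w consist of the members of **Output** generated by some DAG of treewidth at most w, hidden variables included. For w ≥ p this is all of **Output**. We prove the following, where κ is a computable function of w alone.

* The *Parsing of Overlapping Networks (PON) algorithm* lists **Output**_w without repetition, with delay 4^c (2^d p)^{κn} (Theorems 2.5, 2.6 and 2.8).
* Whether x causes y in all, some or none of the consistent DAGs of treewidth at most w can be decided in time (2^d p)^{κn}, for any c (Corollary 2.9).
* The members of **Output** whose skeletons have treewidth at most w can be counted exactly and sampled uniformly within the first bound (Theorem 2.10).
* The dependence on n and on d cannot be improved under the Exponential Time Hypothesis, and none of the restrictions on n, d and w can be removed unless P = NP (Theorem 3.1).

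The algorithm builds on Courcelle's automata for monadic second-order logic [11]. Dynamic programming over the few small cuts of a connected sparse graph comes from graph grammar parsing, due to Rozenberg and Welzl [12] and Lautemann [13]. There the graph being parsed is given. Here it is unknown, and is parsed against several of its marginals at once. Our canonical decompositions follow Arnborg, Corneil and Proskurowski [14]. Zou et al. [15] count and sample labelled graphs of bounded treewidth with a fixed logical property, whereas our graphs must match marginals that are part of the input.

## 2 Parsing of Overlapping Networks (PON) Algorithm

### 2.1 Formal preliminaries

**Causal structures.** We use maximal ancestral graphs (MAGs) and PAGs as defined in [16][17]. As in [1], there is no selection bias, and each G_i represents a Markov equivalence class. "Separation" means d-separation or m-separation. Every node is its own ancestor.

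A *solution* is a DAG whose nodes include V and whose separations within each V_i are those of G_i. Its other nodes are *hidden*. Thus **Output**_w is the set of PAGs over V of solutions of treewidth at most w. Replacing each bidirected edge of a MAG by a hidden common parent preserves its separations and gives treewidth at most p. Hence **Output**_p = **Output**.

We use three known facts.

**(F1)** [16, Theorem 4.2] Let O be a set of nodes of an ancestral graph, and let x, y ∈ O. If some Z with I ⊆ Z ⊆ O∖{x,y} separates x and y, then so does the set of ancestors of I ∪ {x,y} in O∖{x,y}. No subset of O∖{x,y} separates x and y if and only if they are joined by an *inducing path*: a path on which every interior node in O is a collider and every collider is an ancestor of x or y.

**(F2)** [17] A representative MAG can be obtained from a PAG in polynomial time. The FCI orientation rules compute the PAG from its skeleton and separating sets. They ask whether z is in the separating set of x and y only when ⟨x,z,y⟩ is unshielded or a path between x and y discriminates z. In these cases z lies in all separating sets or in none.

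The rules take polynomial time. In particular, the uncovered paths in R9 and R10 may be replaced by uncovered walks, since the soundness arguments are unchanged. All the searches are then reachability problems.

**(F3)** [18] The *latent projection* of a DAG onto O has x → y when there is a directed path from x to y with interior outside O. It has x ↔ y when some node outside O has such paths to both x and y. It has the same separations within O as the DAG.

**Tables.** The *table* of a graph on O is the set of triples (x,y,z) ∈ O³ such that x ≠ y and some Z ⊆ O∖{x,y} with z ∈ Z ∪ {x} separates x and y. In particular, for x ≠ y, the triple (x,y,x) is in the table exactly when x and y are nonadjacent in the PAG over O.

**Lemma 2.1.** The PAG over O and the table on O determine each other in polynomial time.

*Proof.* From the PAG take a representative MAG. By (F1), each entry of the table requires at most one separation test. Conversely, the table gives the skeleton and answers every question in (F2). □

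Write T_i for the table of G_i.

**Terms.** A *marked graph* is a simple graph with a tail, arrowhead or circle at each edge end. Fix w. We build marked graphs with w+1 numbered nodes, called *ports*, by three operations.

* The constant ε consists of the ports and no edges.
* The *join* θ ⊕ θ′ takes a disjoint union and identifies ports with equal numbers.
* A *release* of port j adds specified marked edges from that port to other ports. It then turns that port into an ordinary node and creates a new isolated port j. The released node is either hidden or *named* by a variable.

A *term* is an expression in these operations that uses no name twice. Its *value* is the graph it builds.

Fix a linear order on names. For a connected node set C, let ∂C be its set of neighbours outside C. Call v ∈ C *good for C* if the graph induced on C ∪ ∂C has treewidth at most w after ∂C ∪ {v} is made a clique. For terms without hidden releases, define the following by mutual recursion.

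* A *canonical list* is (⋯(ε ⊕ θ₁) ⊕ ⋯) ⊕ θ_m, where m ≥ 0 and the θ_i are canonical releases in increasing order of their greatest name.
* A *canonical release* is a release applied to a canonical list, subject to three conditions on the resulting value. The set C of all released nodes is connected. The node just released is the least good node for C. The port just released is the least port with no neighbour in C.

**Lemma 2.2.** Every value has treewidth at most w. Every marked graph P of treewidth at most w with named nodes is, after adding isolated ports, the value of exactly one canonical list.

*Proof.* By induction, every value has a tree decomposition of width w in which the ports form a bag.

Every node of a component of P is good for that component. Suppose that v is good for C, and let C′ be a component of C − v. We show that C′ has a good node. Since ∂C′ ⊆ ∂C ∪ {v}, the graph on C′ ∪ ∂C′ with ∂C′ made a clique has treewidth at most w. Take a chordal supergraph with cliques of size at most w+1, and a perfect elimination order that ends with ∂C′. The last node of C′ reaches each node of ∂C′ by a path whose interior is eliminated earlier. It is therefore adjacent to all of ∂C′ in the supergraph, and so is good.

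Now construct the term from the top down. Given C and an assignment of ∂C to distinct ports, assign the least good node v to the least unused port. Recursively construct the releases for the components of C − v, list them in order, and release v with its edges to ∂C. At the root, list the components of P.

All these choices are forced. The members of a canonical list have connected node sets with no edges between them, so they are the components of their union. Distinct ports are never identified, so the ports with a neighbour in C correspond exactly to ∂C in P. The conditions on a release then determine its node, its port and its edges. □

In particular, every DAG of treewidth at most w is a value, up to isolated hidden nodes: name its hidden nodes temporarily and then erase those names.

**Automata.** Allow each released node to carry any subset of four colours 0, 1, 2, 3. Monadic second-order (MSO) sentences may quantify over nodes, edges, and sets of either. They may refer to marks, colours and ports. We use Courcelle's theorem in the following form.

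**(F4)** [11] From w and an MSO sentence one can compute a finite deterministic bottom-up tree automaton that reads a coloured term, ignoring names, and accepts exactly when its value satisfies the sentence.

The following properties are MSO-definable directly from their definitions:

* being a DAG;
* "(x,y,z) belongs to the table on O";
* "x is an ancestor of y".

Here colour 0 marks O, and colours 1, 2, 3 mark x, y, z. Take the product of the automata for these sentences and for the finitely many others used in Section 2.5. Its number of states r depends only on w.

### 2.2 Formal statement of the PON algorithm

A *constraint* (φ, O, B, T) consists of one of our formulas φ, a set O ⊆ V, a box B = B₁×B₂×B₃ ⊆ V³, and a set T ⊆ B. A graph *satisfies* it if the triples in B for which φ holds are exactly those in T. By Lemma 2.1, a DAG is a solution if and only if it satisfies the n *input constraints* (table, V_i, V_i³, T_i).

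Fix a constraint and a set X ⊆ V.

* A *partial triple on X* is a triple τ with τ_j ∈ (B_j ∩ X) ∪ {∗}.
* A *filling* assigns to each starred position j an element of B_j∖X.
* The *row* of τ consists of its starred positions and the set of fillings that complete τ to a member of T.

Rows depend only on X and the constraint, and are computable in polynomial time. Given a list of constraints, call X *narrow* if it has at most 8r distinct rows for each of them.

Let θ be a term with name set X. The *state of τ in θ* is the state reached on θ when the nodes in O have colour 0 and each unstarred τ_j has colour j. The *profile* of θ is the set of pairs (state of τ, row of τ), over all partial triples τ on X. The *record* of θ consists of X and one profile for each constraint.

The subroutine **Test** takes a list of constraints.

1. **Initialize:** Start with the record of ε.
2. **Combine records:** Close the set of records under joins and releases, using Lemma 2.3. Discard any record whose name set is not narrow.
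3. **Accept** if some record has name set V, its states indicate a DAG, and every profile has the following property: in each pair without stars, the state accepts φ exactly when the row indicates membership in T.

The main algorithm is a depth-first search over tables.

1. **Check consistency:** Run **Test** on the input constraints, and stop if it rejects.
2. **Extend the table:** Consider the triples of V³ in lexicographic order, branching on whether each belongs to the table on V. A lexicographic prefix is a union of at most three boxes, so the decisions made so far form at most three constraints. Follow a branch only if **Test** accepts these together with the input constraints.
3. **Generate output:** When all triples are decided, output the PAG given by Lemma 2.1.

### 2.3 Soundness and completeness of the algorithm

We must show that records can be combined without knowing the terms behind them, and that discarding records loses no solution.

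**Lemma 2.3 (composition).** The record of a join or release is determined in polynomial time by the operation and the records of its arguments.

*Proof.* Consider a join of terms with disjoint name sets X and Y. The partial triples on X ∪ Y are obtained by merging a partial triple τ on X with a partial triple τ′ on Y whose unstarred positions are disjoint from those of τ. The automaton determines the state of the merged triple from the states of τ and τ′.

The entries of τ′, together with any filling of the merged triple, form a filling of τ. Replacing τ by a partial triple with the same row therefore leaves the merged row unchanged. The same holds for τ′. So we obtain the new profile by combining the pairs of the two old profiles, using any representative of each row.

For a release named v, a partial triple on X ∪ {v} arises from some τ on X by putting v in some starred positions j with v ∈ B_j. Given v and these positions, its state and row are determined by those of τ, by the same argument. A hidden release changes only the states. □

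**Lemma 2.4 (narrowness).** If a term has name set V and its value satisfies the constraints, then the name set of each of its subterms is narrow.

*Proof.* Let θ be a subterm with name set X, and fix a constraint. Suppose that τ and τ′ have the same starred positions and the same state in θ. Complete them by the same filling. The two resulting colourings of the whole term agree outside θ, so they give the same state at the root. Since the constraint is satisfied, both completed triples are in T or neither is. Thus τ and τ′ have the same row. There are eight sets of starred positions and r states. □

Consequently, **Test** accepts if and only if some DAG of treewidth at most w, whose nodes include V, satisfies the constraints. Indeed, every record generated belongs to a term, and acceptance says that its value is such a DAG. Conversely, such a DAG has a term by Lemma 2.2. By Lemmas 2.3 and 2.4, the records of all its subterms are generated.

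**Theorem 2.5 (soundness).** Every PAG returned by PON belongs to **Output**_w. In particular, it preserves every separation and every connection of every G_i.

*Proof.* The accepting call to **Test** at the end of the branch certifies a solution of treewidth at most w with the chosen table on V. Apply Lemma 2.1. □

**Theorem 2.6 (completeness).** PON returns every member of **Output**_w exactly once. For w ≥ p it returns all of **Output**.

*Proof.* Take a solution of treewidth at most w that generates the PAG. It satisfies the constraints for every prefix of its own table, so that branch is followed to the end. Different branches give different tables, and hence different PAGs. □

### 2.4 Complexity of the algorithm

Although the skeleton of a solution is unknown, the inputs leave few possibilities for the name sets of its subterms.

**Lemma 2.7.** At most 2^c (1 + p²4^d)^{8rn} sets are narrow for the input constraints.

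*Proof.* Let X be narrow. For x ∈ X ∩ V_i, the row of (x,∗,x) specifies the neighbours of x in G_i that lie outside X. There are thus at most 8r such neighbourhoods. So the edges of G_i leaving X form a union of at most 8r complete bipartite subgraphs.

A nonempty complete bipartite subgraph is specified by one of its edges xy, a subset of the neighbours of x, and a subset of the neighbours of y. There are at most p²4^d choices. Hence there are at most (1 + p²4^d)^{8rn} possibilities for the set of edges of U leaving X. That set determines X once we know, for one node in each component of U, whether it lies in X. □

**Theorem 2.8 (delay).** There is a computable κ = κ(w) such that PON spends time at most 4^c (2^d p)^{κn} before its first output, between consecutive outputs, and after its last output.

*Proof.* Each call to **Test** has at most n+3 constraints. A narrow set therefore has at most 2^{8r²(n+3)} records. Each pair of records is joined at most once, and each record undergoes O_w(p) releases. By Lemmas 2.3 and 2.7, a call takes time 4^c (2^d p)^{O_w(n)}.

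The search has depth p³. Every accepted prefix extends to an output, namely the table of the DAG that certifies it. Thus O(p³) calls suffice to reach the next output or to stop. □

Causal queries require neither enumeration nor a bound on c.

**Corollary 2.9 (causal relations).** In time (2^d p)^{κn} one can decide whether a solution of treewidth at most w exists, and whether x is an ancestor of y in all, some or none of these solutions.

*Proof.* Split V into the components of U, keeping those of x and y together. Restrict the inputs to each part. A solution of the whole instance solves every part, with the other variables regarded as hidden. Conversely, a disjoint union of solutions of the parts solves the whole instance. Neither operation exceeds the treewidth bound or changes whether x is an ancestor of y.

Run **Test** on each part. On the part containing x and y, also run it with a one-triple constraint asserting ancestry, and with one denying it. Every part has c ≤ 2, so the bound follows after enlarging κ. □

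Logarithmic degree arises naturally. Let the true DAG have N nodes and degree at most Δ. Suppose that each dataset omits each node independently with probability at most 1/(2eΔ²). Link nodes at distance at most two, and call a linked component of the nodes omitted by a dataset a *cluster*. There are at most N(eΔ²)^k linked sets of size k. So with probability at least 1 − 1/N, all clusters have fewer than k = ⌈2 log₂(nN)⌉ nodes.

Two consecutive nodes on a path in a DAG cannot both be colliders. Hence an inducing path either has length at most two, or has all its omitted nodes in one cluster, within distance two of both ends. This gives d ≤ Δ² + Δ⁴k. For fixed n, Δ and w, Corollary 2.9 therefore takes time polynomial in N with high probability.

### 2.5 Model averaging

To average over structures we must count each one once. For this we bound the treewidth of the PAG itself. Let **S**_w be the set of members of **Output** whose skeletons have treewidth at most w. Introducing hidden common parents only subdivides edges, so **S**_w ⊆ **Output**_w.

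**Theorem 2.10 (counting and sampling).** In time 4^c (2^d p)^{κn} one can compute |**S**_w|, and the number of its members that have a specified edge, or no edge, between given variables. If **S**_w is nonempty, one can sample uniformly from it in the same expected time.

*Proof.* Use terms without hidden releases, and read the value as the PAG itself. An orientation of its skeleton is a set of edge ends, and can be encoded by two edge sets. So MSO can express that some orientation is a MAG, and that the marks shared by all equivalent MAG orientations are exactly the non-circle marks of the value. Thus being a PAG is MSO-definable, as is membership in the table of a PAG. Use these formulas in place of those for DAGs. A specified edge is one more constraint. Lemmas 2.3, 2.4 and 2.7 hold unchanged.

Connectedness of the released nodes and isolation of a port are also MSO-definable. So is goodness of a coloured node, because treewidth at most w is characterized by a finite, computable set of excluded minors [19]. Add three items to each record:

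* whether the term is a list or a release;
* the state of the uncoloured term;
* for each state q, the least name v, if any, such that giving colour 1 to v alone yields q.

These items are determined by the operation and the records of its arguments. They multiply the number of records by at most 2r(p+1)^r. They identify the least good node, so they determine whether an operation produces a canonical term.

Count the canonical terms with each record, again discarding name sets that are not narrow. Proceed by increasing size of the name set, treating releases before lists of the same size. A release contributes the count of its argument, and a join contributes the product of two counts. Canonical terms have O(p) operations, so the counts have O_w(p log p) bits.

Finally, sum over the accepting records of lists with isolated ports. By Lemmas 2.2 and 2.4, this counts each member of **S**_w exactly once. To sample, trace the computation backwards, choosing each summand with probability proportional to its value. □

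## 3 Hardness Results

The Exponential Time Hypothesis (ETH) implies that 3-SAT with M clauses has no 2^{o(M)} algorithm [20]. It also implies that k-Clique on N vertices has no f(k)N^{o(k)} algorithm [21].

Call an instance *positive* if **Output**₉ is nonempty, and *negative* if **Output** is empty. Any algorithm that is sound, and complete for treewidth 9, distinguishes these cases by whether it produces a first output.

**Theorem 3.1 (lower bounds).** The following hold even when U is connected.

(a) For d ≤ 10, distinguishing positive from negative instances is NP-hard. Under ETH it cannot be done in time f(n)p^{o(n)}, for any computable f.

(b) For n = 3, distinguishing them is NP-hard. Under ETH it cannot be done in time 2^{o(d)}p^{O(1)}.

(c) There is a constant n₀ such that deciding whether **Output** is nonempty is NP-hard for n ≤ n₀ and d ≤ 3.

PON takes time p^{O(n)} in case (a) and 2^{O(d)}p^{O(1)} in case (b), so both bounds are matched.

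### 3.1 Encoding words as causal structures

A graph R with directed and bidirected edges is *layered* if its nodes have levels such that directed edges go up and bidirected edges stay within a level. Such a graph is ancestral. It is also maximal. Indeed, the interior nodes of an inducing path would lie on one level, with both ends no higher, and so could not be ancestors of the ends.

Form R⁺ by giving every node v of R two new parents, its *witnesses*. Then R⁺ is again layered.

**Lemma 3.2.** Suppose that a DAG D has the separations of R⁺ on the nodes of R⁺. Let u ≠ v be nodes of R.

(i) If u is an ancestor in D of a node z of R⁺, then z is a descendant of u in R.

(ii) If u → v in R, then u is an ancestor of v in D.

(iii) If D has a directed path from u to v with no interior node in R, then u → v in R.

*Proof.* (i) Choose a witness u′ ≠ z of u. The nodes u′ and u are marginally connected, so they have a common ancestor in D. Hence so do u′ and z. Thus R⁺ has a path without colliders from u′ to z. This path starts with u′ → u and is therefore directed.

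(ii) A witness u′ of u is separable from v. If u were not an ancestor of v in D, then by (i) the separating set in (F1) would omit u. This contradicts u′ → u → v.

(iii) By (i), the path contains no witness. It is therefore inducing, so u and v are adjacent in R. By (i), v is on a higher level than u. □

Let Σ = {0,1,#}. A *pattern* is a sequence (S₁, …, S_ℓ) of nonempty subsets of Σ. A word *matches* it if the word splits into ℓ factors such that the set of letters in the jth factor is exactly S_j.

Suppose that each of n datasets is assigned m patterns. We define a layered graph R_i for each dataset. All of them share five nodes, s, t and s^a for a ∈ Σ, and the witnesses of these nodes. Each pattern of dataset i contributes to R_i a *ladder* with new nodes x_j and y_j^a, for 1 ≤ j ≤ ℓ and a ∈ Σ. Writing x₀ = s and y₀^a = s^a, its edges are:

* x_{j−1} → x_j and y_{j−1}^a → y_j^a, for all j and a;
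* y_{j−1}^a → x_j and y_j^a ↔ x_j, for a ∈ S_j;
* x_ℓ → t.

The subscripts are the levels, with t above all other nodes. Let G_i be the PAG of R_i⁺, which is computable in polynomial time. Then d ≤ max(10, 2m+2). All patterns used below contain every letter, so U is connected.

**Lemma 3.3.** Suppose that the ladders can be split into m groups, each containing one ladder from each dataset, such that the patterns in each group are matched by a common word. Then the instance is positive.

*Proof.* For each group build four directed paths: a main path from s to t, and a path starting at s^a for each a. For each position of the group's word, in order, put a hidden node on each path. If the letter at that position is a, add an edge from the node on the a-path to the node on the main path. For each ladder of the group, insert x_j and the y_j^a into the respective paths just after the end of its jth factor, breaking ties arbitrarily. Add the witnesses.

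Consider the latent projection onto V_i. An occurrence of a in the jth factor of a ladder of R_i produces y_{j−1}^a → x_j and y_j^a ↔ x_j. The four paths and the witnesses produce the other edges of R_i⁺, and nothing else arises. By (F3), this DAG is a solution.

Remove the witnesses and the five shared nodes. Sweeping each group from left to right gives a path decomposition with bags of at most five nodes. Add the shared nodes to every bag, and attach the witnesses as leaves. The width is at most 9. □

For the converse, let D be any solution and let π be a directed path in D from s to t. By Lemma 3.2(iii), π passes through x₁, …, x_ℓ of exactly one ladder in each dataset. By (ii), every ladder is traversed by some such path. For z on π, let Λ(z) be the set of letters a for which some directed path from s^a to z meets π only at z.

**Lemma 3.4.** For every ladder traversed by π, the set S_j is the union of Λ(z) over the segment (x_{j−1}, x_j] of π. If m = 1, then Λ(z) is empty for all z after x_ℓ.

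*Proof.* Let a ∈ Λ(z), with z in the segment. Follow the path from s^a to z, and then follow π to x_j. By (iii), the last node of R_i before x_j on this path is a parent of x_j in R_i. It is not x_{j−1}, which lies on π before z. By (i), it is a descendant of s^a in R_i. So it is y_{j−1}^a, and a ∈ S_j.

If m = 1, then x_ℓ is the only parent of t in R_i. The same argument with t in place of x_j then shows that Λ is empty after x_ℓ.

Conversely, let a ∈ S_j. By (ii), D has a directed path from s^a through y_{j−1}^a to x_j. Let z be its first node on π, so that a ∈ Λ(z). By acyclicity, z is no later than x_j on π. By (i), y_{j−1}^a is not a descendant of s, so it precedes z on the path. Also by (i), it is not an ancestor of x_{j−1}. Hence z is later than x_{j−1}. □

Writing out the sets Λ(z) along π therefore gives a word that has, for each traversed pattern, a prefix matching that pattern. If m = 1, the whole word matches.

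We use patterns to encode *partial strings* u ∈ {0,1,?}^L. The pattern pat(u) starts with {#}. For each symbol of u it then has

* {0}, {1}, {#} if the symbol is 0;
* {1}, {0}, {#} if the symbol is 1;
* {0,1}, {#} if the symbol is ?.

A *block* of a word is a maximal nonempty factor without #. A word matching pat(u) starts and ends with # and has exactly L blocks. Its jth block starts with u_j unless u_j = ?. Conversely, take a binary string that agrees with u. Replace 0 by 01 and 1 by 10, and put # between these blocks and at both ends. The resulting word matches pat(u).

### 3.2 Many datasets

*Proof of Theorem 3.1(a).* We reduce from k-Clique on vertices 1, …, N, with k ≤ N. Put σ(α) = α + 2Nα² and K = 3N³ + 1. For α ≠ β, the difference σ(β) − σ(α) determines β − α, by reduction modulo 2N. It then determines β² − α², and hence (α,β).

For 0 ≤ i < j ≤ k and integers |δ| ≤ K, call (i,j,δ) *forbidden* in either of two cases:

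* i = 0, and δ is not a value of σ;
* i > 0, and δ is not σ(β) − σ(α) for any adjacent α and β.

Number the forbidden triples 1, …, E, and put L = 4K(E+1). Define partial strings u₀ of length L+K and u₁, …, u_k of length L as follows. For the gth forbidden triple (i,j,δ), put 0 at position 4Kg of u_i and 1 at position 4Kg − δ of u_j. All other symbols are ?.

Shift each u_i to the right by h_i ∈ [0,K], with h₀ = 0. The two symbols of the gth triple land in [4Kg − K, 4Kg + 2K], and these intervals are disjoint. They land on the same position exactly when h_j − h_i = δ. Thus the shifted strings agree with a common binary string if and only if h_j = σ(α_j) for all j ≥ 1, where α₁, …, α_k form a clique.

Take n = k+1 and m = 1, with patterns pat(u₀) and (Σ, pat(u_i), Σ) for 1 ≤ i ≤ k. A clique gives shifts with 0 < h_i < K for i ≥ 1. The word of a common binary string then matches all the patterns, since the factor assigned to each Σ contains a block and a #. By Lemma 3.3, the instance is positive.

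Conversely, any solution gives a word matching all the patterns, by Lemma 3.4. The first letters of its L+K blocks form a binary string that agrees with u₀ and with a shift of each u_i. So there is a clique. Finally, d ≤ 10 and p = N^{O(1)}. □

### 3.3 Large degree

*Proof of Theorem 3.1(b).* We start from the classical reduction of 3-SAT to three-dimensional matching [22]. Take a formula with M clauses of three literals. By repeating every clause, we may assume that each variable occurs at least twice. Create three classes of items, with the following *permitted triples*.

* For a variable with occurrences indexed by j modulo o, create items a_j, b_j and, in the third class, c_j⁺ and c_j⁻. Permit (a_j, b_j, c_j⁻) and (a_{j+1}, b_j, c_j⁺).
* For a clause, create a new pair a, b. Permit it with c_j⁺ for each positive occurrence j in the clause, and with c_j⁻ for each negative one.
* Create 2M more pairs a, b, each permitted with every item of the third class.

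Each class has m = 6M items. In a partition into permitted triples, the triples of a variable use all its c⁻ items or all its c⁺ items. Each clause needs one of the unused items, and the last 2M pairs absorb the rest. So a partition exists exactly when the formula is satisfiable.

Call two items *compatible* if they lie in a common permitted triple. Three pairwise compatible items form a permitted triple. For the triples of a variable this uses o ≥ 2.

Give each item a partial string that starts with 0. Add one position for each incompatible pair from different classes. At that position one item of the pair has 0, the other has 1, and all other items have ?. Let the three datasets hold the patterns of the three classes. The strings in a permitted triple agree with a common binary string. By Lemma 3.3, a satisfiable formula therefore gives a positive instance.

Conversely, consider any solution. By Lemma 3.4, the three ladders traversed by a directed path from s to t are pairwise compatible, so they form a permitted triple. Every ladder occurs in such a triple. It remains to show that two such paths π and π′ that share one ladder share all three.

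Let the shared ladder have nodes x_j. In another dataset, let π use the nodes x̂_j and let π′ use the nodes x̃_j. Every pattern starts with {#}, {0}, {1}.

* On π, the letter 0 appears in Λ no later than x₂, but not up to x̂₁. So x̂₁ precedes x₂.
* On π′, the letter 1 appears no later than x̃₃, but not up to x₂. So x₂ precedes x̃₃.

Thus x̂₁ is an ancestor of x̃₃. By Lemma 3.2(i), they belong to the same ladder. The triples therefore partition the items, and the formula is satisfiable. Finally, d ≤ 12M + 2 and p = M^{O(1)}. □

### 3.4 Large treewidth

*Proof of Theorem 3.1(c).* Satisfiability is NP-hard when every clause has three distinct variables and every variable occurs at most four times [23]. For each clause create a variable g, and variables v_k, t_k, f_k for its kth literal. We first use many small datasets.

1. For each literal, a dataset on {t_k, v_k, f_k} whose only separation is that of t_k and f_k given v_k.
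2. For each clause and k = 1, 2, the PAG of (t_k → v_{k+1})⁺.
3. For each clause, a dataset on {g, v₁} in which the two are connected, and one on {g, t₃} in which they are separated.
4. For each pair of complementary literal occurrences, a dataset in which their two v-nodes are connected, and one in which their two f-nodes are separated.
5. For each pair of consecutive clauses, a dataset in which their two v₁-nodes are connected.

Then U is connected and d ≤ 3.

Suppose that a solution exists. By item 1 and (F1), each v_k is an ancestor of t_k or f_k. By item 2 and Lemma 3.2, t_k is an ancestor of v_{k+1}. If every v_k in a clause were an ancestor of t_k, then a common ancestor of g and v₁ would be an ancestor of t₃, contrary to item 3. So each clause has a literal whose v-node is an ancestor of its f-node. By item 4, no two such literals are complementary. Hence the formula is satisfiable.

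Conversely, take a satisfying assignment and build a DAG as follows.

* For a true literal, add v_k → f_k and a hidden parent of v_k and t_k.
* For a false literal, add v_k → t_k and a hidden parent of v_k and f_k.
* Add g → v₁, the edges of item 2, and a separate hidden parent for each connected pair in items 4 and 5.

The ancestors of the nodes of any one clause induce a tree, so items 1 and 2 hold. Item 3 holds because g has no parents and some literal of the clause is true. In a complementary pair, one literal is false. The only proper ancestor of its f-node is its own hidden parent, all of whose descendants lie in that clause. So items 4 and 5 hold as well.

It remains to reduce the number of datasets. Two clauses are *linked* if they share a dataset. Two datasets *interfere* if they involve equal or linked clauses. Each dataset interferes with a bounded number of others, so greedy colouring splits the datasets into a constant number n₀ of classes without interference.

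Replace each class by the disjoint union of its PAGs. Every solution of the new instance solves the old one. In the DAG constructed above, datasets in the same class have disjoint sets of ancestors, so that DAG also solves the new instance. Neither U nor d changes. □

## 4 Conclusion

The soundness and completeness guarantee of ION can be combined with polynomial delay. It suffices that the number of datasets is fixed, that the inputs have logarithmic degree and a connected union, and that the generating DAG has bounded treewidth. No further condition on the overlap or on the number of hidden variables is needed. Causal queries do not require a connected union, and exact model averaging is polynomial over PAGs of bounded treewidth. Theorem 3.1 shows that the restrictions on n, d and w are each necessary.

These are worst-case results for exact input PAGs, and conclusions drawn from **Output**_w rely on the true DAG having treewidth at most w. The constant κ(w) comes from a general automaton construction and is large, so we make no claim about practical running times. Its best possible growth in w remains open, as does the need for the factor 4^c in listing and counting.
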